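# Universality of Pareto Graphs of Matroids with Two Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

For a matroid with two linear objectives the proper Pareto bases, which minimize a weighted sum, are connected by single exchanges. We show that the rest of the Pareto graph can be arbitrary. Given any nonempty set of bases of a loopless matroid, one can add parallel elements and choose two objectives so that the Pareto graph, with its proper part shrunk to one node, is the exchange graph of this set. We derive three consequences for uniform and for partition matroids. With weights in binary, the existence of a non-proper Pareto basis is $\Sigma_2^p$-complete. Connectivity of the Pareto graph is PSPACE-complete for every fixed exchange size, even with polynomially bounded weights. With weights in binary and any fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to tell whether single exchanges connect all Pareto bases or even exchanges of a fraction $1-\varepsilon$ of a basis fail to do so.

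## 1 Introduction

Consider a matroid $\mathcal M$ of rank $r\ge 1$ on a set $\mathcal E$, with two nonnegative integer weight functions $w_1,w_2$. Functions on elements are extended to sets by summation. The *value* of a basis $B$ is $f(B)=(w_1(B),w_2(B))$, and $B'$ *dominates* $B$ if $f(B')\le f(B)$ and $f(B')\ne f(B)$. The undominated bases are the *Pareto bases*, and they form the set $\mathcal B_{par}$. The subset $\mathcal B_{prop}$ of *proper* (or supported) Pareto bases consists of those which minimize $\lambda w_1+(1-\lambda)w_2$ for some $\lambda\in(0,1)$.

For a set $\mathcal S$ of bases, let $\mathcal G_k(\mathcal S)$ be the graph on $\mathcal S$ in which $B$ and $B'$ are adjacent if $1\le|B\setminus B'|\le k$. We write $\mathcal{PB}_k(\mathcal M)=\mathcal G_k(\mathcal B_{par})$. For $k=1$ this is the *Pareto graph* of Ehrgott [4].

Ehrgott proved that $\mathcal B_{prop}$ is connected in the Pareto graph. If the whole graph were connected, every Pareto basis could be reached from a greedy solution without leaving $\mathcal B_{par}$. Ehrgott and Klamroth [5] showed that this fails for spanning trees, and further counterexamples are given in [7]. Connectivity does hold if one of the two objectives has weights in $\{0,1\}$ [8]. Algorithms based on adjacency appear in [1] and [2], and the latter reviews the known results. What structure the Pareto graph does have, and whether the connected instances can be recognized, has to our knowledge remained open. Our first result answers the question of structure.

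**Theorem 1** *Let $\mathcal N$ be a loopless matroid of positive rank, $\mathcal S$ any set of its bases, and $B_0\in\mathcal S$. There are a matroid $\mathcal M$, obtained from $\mathcal N$ by adding parallel elements, and weights $w_1,w_2$ such that*

1. *$\mathcal B_{par}=\mathcal B_{prop}\cup\mathcal S$ and $\mathcal B_{prop}\cap\mathcal S=\{B_0\}$;*
2. *for every $k$, shrinking $\mathcal B_{prop}$ to the node $B_0$ turns $\mathcal{PB}_k(\mathcal M)$ into $\mathcal G_k(\mathcal S)$.*

*If $\mathcal N$ is uniform, $\mathcal M$ may instead be chosen uniform of the same rank.*

The complexity results concern the simplest matroids. In a *uniform matroid* all $r$-subsets are bases. In a *partition matroid* the ground set is split into $r$ blocks, and a basis takes one element from each block.

**Theorem 2** *For uniform matroids and for partition matroids, with weights in binary, it is $\Sigma_2^p$-complete to decide whether $\mathcal B_{par}\neq\mathcal B_{prop}$.*

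One is often content with a single basis for each Pareto value. We therefore use a strong form of disconnectedness.

**Definition 1** An instance is *$k$-separated* if there is $B\in\mathcal B_{par}$ such that no basis of value $f(B)$ can be reached from $\mathcal B_{prop}$ in $\mathcal{PB}_k(\mathcal M)$.

**Theorem 3** *For uniform matroids and for partition matroids it is PSPACE-hard to distinguish instances with connected $\mathcal{PB}_1(\mathcal M)$ from $k$-separated instances, in each of the following settings.*

1. *The number $k\ge1$ is fixed, and the weights are bounded by a polynomial in $|\mathcal E|$ that depends only on $k$.*
2. *We have $k=\lfloor(1-\varepsilon)r\rfloor$ for a fixed $\varepsilon\in(0,1)$, the weights are in binary, and all bases have different values.*

*In both settings it is PSPACE-complete to decide whether $\mathcal{PB}_k(\mathcal M)$ is connected, and also whether the instance is $k$-separated.*

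In the first setting all Pareto values can be listed in polynomial time by dynamic programming, so Pareto bases are easy to recognize. Even so, unless NP = PSPACE, neither connectivity nor its failure has short, efficiently checkable certificates in general. The second setting is close to the limit, since $\mathcal{PB}_r(\mathcal M)$ is always complete. The theorem concerns paths inside $\mathcal B_{par}$ and makes no claim about methods that also visit dominated bases.

Theorem 2 and the first setting of Theorem 3 also hold for spanning trees of simple series-parallel graphs. A partition matroid is the graphic matroid of a path with parallel edges, and our weights will be positive. Subdivide each edge, give one half its old weights and give the other half $(0,0)$. A tree that omits a zero half is improved by exchanging the two halves. Hence the Pareto trees correspond to the Pareto bases, with the same values and distances.

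PSPACE-completeness of connectivity is known for the solutions of Boolean formulas [6], and [3] proves it for reachability between subsets of equal sum. There the admissible solutions are prescribed by constraints. Here they must arise from dominance alone, and the entire Pareto set has to be controlled. We borrow three devices: nearly opposite objectives from [4, 9], a machine restarted by a counter from [6], and error-correcting codes for consecutive configurations from [10, 11]. For matroid terminology see [13].

Section 2 contains the construction behind all three theorems, and the proof of Theorem 1. Theorem 2 is proved in Section 3 and Theorem 3 in Section 4.

## 2 Prescribing the Pareto Set

To dominate unwanted bases we add new elements. We must prevent the bases that mix old and new elements from creating unwanted paths. The tool is a *sum-full* set, in the terminology of [12], which has no short zero sums.

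**Lemma 1** *Let $s\ge1$, $P=2^{s+1}-1$ and $W=\{2^i,\ 2^i-P \mid 0\le i\le s\}$. With repetitions allowed,*

1. *every element of $W$ is a sum of two elements of $W$;*
2. *no sum of at least one and at most $s$ elements of $W$ is zero.*

**Proof:**

For $i\ge1$ we have $2^i=2^{i-1}+2^{i-1}$ and $2^i-P=2^{i-1}+(2^{i-1}-P)$. Moreover $1=2^s+(2^s-P)$ and $1-P=(2^s-P)+(2^s-P)$.

Modulo $P$, a sum as in the second claim is a sum of at most $s$ powers of two. Merge equal powers repeatedly, using $2^{s+1}\equiv1$. The result is a nonempty sum of at most $s$ different numbers among $2^0,\dots,2^s$. It lies strictly between $0$ and $P$. □

The construction starts from the following data:

- a loopless matroid $\mathcal N$ of rank $r$ on a set $F$, a subset $C\subseteq F$, and an integer $s\ge1$;
- *labels* $p:F\to\mathbb Z^D$;
- finite sets $X,Y\subset\mathbb Z^D$ such that $p(e)\in Y$ for all $e\in C$, and $0\in Y$.

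Let $c$ be the indicator function of $C$, so that $c(B)=|B\cap C|$.

**Definition 2** A *representation* of a basis $B$ of $\mathcal N$ is an equation
$$p(B)=p(A)+x_1+\dots+x_i+y_1+\dots+y_j$$
with $A\subseteq F$, $x_1,\dots,x_i\in X$, $y_1,\dots,y_j\in Y$ and $|A|+i+j=r$.

1. $B$ is *blocked* if it has a representation with $A=\emptyset$ and $i=1$.
2. $B$ is *safe* if every representation has $i=0$ and $j\le s$, and those with $j=0$ satisfy $c(A)=c(B)$.

We now define $\mathcal M$. Each element $e$ gets a vector $a(e)=(a_0(e),\dots,a_D(e))$. For $e\in F$ put $a(e)=(0,p(e))$. With $W$ from Lemma 1, there is one *type* of new element for each of the vectors
$$(v,\,y)\quad(v\in W,\ y\in Y)\qquad\text{and}\qquad(v-r,\,x)\quad(v\in W,\ x\in X).\tag{1}$$
We add one element of every type parallel to every element of $F$. If $\mathcal N$ is uniform, we may instead take the uniform matroid of rank $r$ on the same enlarged ground set.

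In both versions the bases of $\mathcal M$ inside $F$ are those of $\mathcal N$, and the following replacement property holds.

> (R) Any chosen elements of a basis can be replaced by new elements of any prescribed types so that the result is a basis.

In the first version, replace each element within its parallel class. In the second, use that there are $|F|\ge r$ elements of each type.

Let $M$ be the largest absolute value of an entry of the vectors $a(e)$. Put
$$\alpha(e)=\sum_{i=0}^D a_i(e)(2rM+1)^i,\qquad \Omega=1+(r+1)\max_e|\alpha(e)|,$$
and define positive weights by
$$w_1(e)=\Omega+c(e)+(r+1)\alpha(e),\qquad w_2(e)=\Omega+c(e)-(r+1)\alpha(e).\tag{2}$$
To avoid ties, number the elements $e_1,\dots,e_n$ and use instead
$$w_1'(e_j)=2^nw_1(e_j)+2^{j-1},\qquad w_2'(e_j)=2^nw_2(e_j)-2^{j-1}.\tag{3}$$

Both sets of weights are computable in time polynomial in $s$ and the length of the data. For fixed $D$, the weights (2) are bounded by a polynomial in $r$ and $M$. Under (3) all bases have different values.

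**Proposition 1** *Suppose that every basis of $\mathcal N$ meeting $C$ is blocked or safe. Then, for the weights (2) as well as (3),*

1. *the proper Pareto bases are the bases of $\mathcal M$ disjoint from $C$;*
2. *the other Pareto bases are the safe bases of $\mathcal N$ that meet $C$.*

**Proof:**

We begin with (2). For two bases, the entries of $a(B)-a(B')$ have absolute value at most $2rM$. So $\alpha(B)=\alpha(B')$ holds only if $a(B)=a(B')$. If $\alpha(B)\ne\alpha(B')$, the two objectives differ in opposite directions, because $|c(B)-c(B')|\le r$. Therefore
$$B'\text{ dominates }B\iff a(B')=a(B)\text{ and }c(B')<c(B).\tag{4}$$

We have $w_1(B)+w_2(B)=2r\Omega+2c(B)$. Bases disjoint from $C$ exist by (R). They minimize $w_1+w_2$ and are thus proper.

Now let $B$ contain some $e\in C$. Replace $e$ by an element of type $(v,p(e))$. This decreases $w_1+w_2$ and changes $w_1-w_2$ by $2(r+1)v$. Since $W$ contains numbers of both signs, every weighted sum
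$$\tfrac12(w_1+w_2)+(\lambda-\tfrac12)(w_1-w_2)$$
can be decreased in this way. This proves the first claim.

For the second claim we keep $e\in B\cap C$ and distinguish three cases.

*Case 1: $B$ contains a new element.* Its vector is $(v-\delta,z)$ with $v\in W$, where either $\delta=0$, $z\in Y$ or $\delta=r$, $z\in X$. Write $v=v'+v''$ by Lemma 1. Replace this element and $e$ by elements of the types $(v'-\delta,z)$ and $(v'',p(e))$. Then $a$ is unchanged and $c$ decreases, so $B$ is dominated.

*Case 2: $B\subseteq F$ is blocked.* Write $p(B)=x+y_1+\dots+y_{r-1}$. By (R) there is a basis $B'$ whose elements have the types $(1-r,x),(1,y_1),\dots,(1,y_{r-1})$. It satisfies $a(B')=a(B)$ and $c(B')=0$, so $B$ is dominated.

*Case 3: $B\subseteq F$ is safe.* Let $B'$ be a basis with $a(B')=a(B)$. The last $D$ coordinates of this equation form a representation of $B$ with $A=B'\cap F$. Hence $B'$ has at most $s$ new elements, all of the first kind in (1). Their coordinates $a_0$ lie in $W$ and sum to zero. By Lemma 1 there are no such elements. Thus $c(B')=c(B)$, and $B$ is a Pareto basis by (4).

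Finally consider (3). Under (2), two bases have either the same value or different weights in both objectives. The added terms change a difference of weights by less than $2^n$. So strict inequalities persist, and bases of equal value become incomparable. Hence (4) remains true. Also $w_1'+w_2'=2^n(w_1+w_2)$, and the replacement used for the first claim still changes $w_1'-w_2'$ with the sign of $v$. The proof therefore applies unchanged. □

The proper Pareto bases are thus the bases of the deletion $\mathcal M\setminus C$. In particular, single exchanges connect them.

**Example 1** Let $\mathcal N$ have two elements and rank two. Take $C=F$, $s=2$, $p=0$, $X=\emptyset$ and $Y=\{0\}$. Adding parallel elements gives a partition matroid with two blocks, each weighted as in Table 1. The first column belongs to the old element.

*Table 1: One block in Example 1*

| $\alpha$ | 0 | 1 | 2 | 4 | −3 | −5 | −6 |
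|---|---|---|---|---|---|---|---|
| $w_1$ | 20 | 22 | 25 | 31 | 10 | 4 | 1 |
| $w_2$ | 20 | 16 | 13 | 7 | 28 | 34 | 37 |

The basis $F$ has value $(40,40)$ and is undominated. Each neighbour has a value $(39+3v,39-3v)$ with $v\in W$, and is dominated by a basis of value $(38+3v,38-3v)$. So $F$ is isolated in the Pareto graph.

**Corollary 1** *Let $\mathcal N$, a set $C\subseteq F$ and a list of nonempty "forbidden" subsets of $F$ be given. In polynomial time one can construct $\mathcal M$ as above, with all bases having different values, such that*

1. *the proper Pareto bases are the bases disjoint from $C$;*
2. *the other Pareto bases are the bases of $\mathcal N$ that meet $C$ and contain no forbidden set.*

**Proof:**

Let the labels be different unit vectors and let $s=r$. Let $Y$ consist of $0$ and all labels, and let $X$ consist of the vectors $p(T)$ with $T$ forbidden.

If $B$ contains a forbidden set $T$, then $p(B)$ is the sum of $p(T)$, the labels of $B\setminus T$, and $|T|-1$ zero vectors. So $B$ is blocked.

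Otherwise no representation of $B$ uses $X$, because all vectors are nonnegative. Clearly $j\le s$, and $j=0$ forces $A=B$. So $B$ is safe. Apply Proposition 1 with the weights (3). □

**Proof of Theorem 1:**

Apply Corollary 1 with $C=F\setminus B_0$, forbidding all bases outside $\mathcal S$. The only basis of $\mathcal N$ disjoint from $C$ is $B_0$, which gives the first claim.

If $B\in\mathcal S\setminus\{B_0\}$ and $B'$ is proper, then $B\setminus B'\supseteq B\cap C=B\setminus B_0$. So $B$ is adjacent in $\mathcal{PB}_k(\mathcal M)$ to some proper basis exactly when it is adjacent to $B_0$. □

**Example 2** Let $H$ be any graph with at least one node. Identify the subsets of $V(H)$ with the bases of a partition matroid that has a two-element block for each node. Let $\mathcal S$ consist of the singletons and the edges of $H$. Then $\mathcal G_1(\mathcal S)$ is $H$ with every edge subdivided once. Up to this subdivision, every graph is a Pareto graph with its proper part shrunk to a node.

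## 3 Non-proper Pareto Bases

For the matroids of Theorem 2, recognizing a Pareto basis is a problem in coNP. We now show that, conversely, two objectives can express any coNP condition.

**Proposition 2** *Let $\psi(\xi,\eta)$ be a 3-CNF formula. In polynomial time one can construct a partition matroid, and also a uniform matroid, with two objectives whose non-proper Pareto bases correspond bijectively to the assignments $\xi$ for which $\psi(\xi,\cdot)$ is unsatisfiable.*

**Proof:**

We combine Proposition 1 with the usual reduction of satisfiability to subset sum.

The set $F$ has a block $\{\xi_i,\bar\xi_i\}$ for each variable $\xi_i$. It also has singleton blocks $\{e_0\}$, $\{\eta_i\}$ for each variable $\eta_i$, and $\{g_j\}$ for each clause $j$. Let $r$ be the number of blocks. Let $\mathcal N$ be the partition matroid, or the uniform matroid of rank $r$. Put $C=F$ and $s=r$.

The labels are different unit vectors. Each clause $j$ has one further coordinate, with unit vector $u_j$. For a literal $\ell$, let $\chi(\ell)$ be the sum of the $u_j$ over the clauses containing $\ell$. The set $Y$ consists of $0$, all labels, and the vectors
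$$p(\xi_i)+\chi(\xi_i),\quad p(\bar\xi_i)+\chi(\bar\xi_i),\quad p(\eta_i)+\chi(\eta_i),\quad p(\eta_i)+\chi(\bar\eta_i),\quad p(g_j)+u_j,\quad p(g_j)+2u_j.$$
The set $X$ consists of the vectors $p(\xi_i)+p(\bar\xi_i)$ and of
$$x^*=p(e_0)-3\sum_j u_j.$$

A basis containing both $\xi_i$ and $\bar\xi_i$ is blocked, as in Corollary 1. Every other basis $B$ takes one element from each block and describes an assignment $\xi$.

Suppose that $\psi(\xi,\eta)$ is true for some $\eta$. Take $x^*$, and for each variable the vector belonging to its true literal. For a clause $j$ with $t_j\in\{1,2,3\}$ true literals, take $p(g_j)+(3-t_j)u_j$. These $r$ vectors sum to $p(B)$, so $B$ is blocked.

Conversely, suppose that some representation of $B$ uses $X$. All vectors are nonnegative in the coordinates of elements. Hence the representation uses $x^*$ once and no other vector of $X$. For the same reason it uses at most one literal of each variable, and these literals agree with $\xi$. The term containing $p(g_j)$ contributes at most $2$ to the coordinate of $u_j$, so one of the literals lies in clause $j$. Thus $\psi(\xi,\cdot)$ is satisfiable.

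If $\psi(\xi,\cdot)$ is unsatisfiable, then $B$ is therefore safe, since $s=r$ and $C=F$ give the remaining conditions. Proposition 1 completes the proof. □

**Proof of Theorem 2:**

Deciding whether there is $\xi$ with $\psi(\xi,\cdot)$ unsatisfiable is $\Sigma_2^p$-complete [15]. So hardness follows from Proposition 2.

A basis minimizes a weighted sum exactly when no single exchange improves it. Properness can therefore be tested by solving $O(|\mathcal E|^2)$ linear inequalities in $\lambda$. The statement "there is a non-proper basis which no basis dominates" is thus in $\Sigma_2^p$. □

## 4 Connectivity of $\mathcal B_{par}$

We simulate computations by paths in the Pareto graph.

**Definition 3** A *toggle machine* has bits $1,\dots,b$ and a finite set of states, including a start state $q_0$ and a halting state $h\ne q_0$. Each state $q\ne h$ has a bit $i(q)$ and two successors $q^0,q^1$.

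A *configuration* is a pair $(q,\xi)$ with $\xi\in\{0,1\}^b$. In one step the machine reads $\beta=\xi_{i(q)}$, flips this bit, and enters $q^\beta$. We write $t(q,\xi)\in\{0,1,\dots,\infty\}$ for the number of steps until $h$ is entered.

**Lemma 2** *For each language in PSPACE there is a polynomial time map from words to toggle machines with the following properties. If the word is in the language, $t$ is finite everywhere. Otherwise $t(q_0,\xi)=\infty$ for all $\xi$.*

**Proof:**

Take a deterministic polynomial space Turing machine for the language. Its configurations on the given word are strings of polynomial length $N$. Circuits of polynomial size compute the successor and test acceptance. Consider this program.

1. Write the initial configuration into a register and set an $N$-bit counter to zero.
2. If the register is accepting, halt. Otherwise replace it by its successor and increase the counter. On overflow go to 1, and otherwise repeat 2.

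With extra bits for gate values, each part is a loop-free program of polynomial size that tests and assigns single bits. A test is performed by two toggles. An assignment is one toggle, followed by a second one if necessary. This gives a toggle machine, and we let $q_0$ be the beginning of part 1.

From $q_0$, whatever the bits are, the machine halts exactly when the word is accepted. From any configuration it either halts or reaches $q_0$, since every complete pass through part 2 increases the counter. □

With small weights, the value of a basis cannot record all the bits. A checksum will suffice.

**Proposition 3** *Fix $k\ge1$. From a toggle machine one can construct in polynomial time a partition matroid, and also a uniform matroid, with weights polynomially bounded in $|\mathcal E|$ and a Pareto basis $B^*$, such that*

1. *if $t$ is finite everywhere, $\mathcal{PB}_1(\mathcal M)$ is connected;*
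2. *in $\mathcal{PB}_k(\mathcal M)$, every basis of value $f(B^*)$ has distance at least $\min_\xi t(q_0,\xi)$ from $\mathcal B_{prop}$.*

**Proof:**

*Checksums.* Put $d_i=(1,i,\dots,i^{2k})$ and $\mu(\xi)=\sum_i\xi_id_i$. By the Vandermonde determinant, any $2k+1$ or fewer of the vectors $d_i$ are linearly independent.

Form a directed graph whose *nodes* are the pairs $(q,\mu)$ with $\mu\in\{0,\dots,b^{2k+1}\}^{2k+1}$. For $q\ne h$ there are *arcs* from $(q,\mu)$ to $(q^0,\mu+d_{i(q)})$ and to $(q^1,\mu-d_{i(q)})$, whenever these are nodes. This graph has polynomial size.

*The matroid $\mathcal N$.* The set $F$ has $k+1$ control blocks, each a copy of the set of all nodes and arcs. It also has blocks $\{e_i,\bar e_i\}$ for $i=1,\dots,b$. Let $r=k+1+b$, and let $\mathcal N$ be the partition matroid or the uniform matroid of rank $r$. Let $C$ consist of all control elements except the copies of the nodes $(h,\mu)$.

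A basis $B$ of $\mathcal N$ defines $\xi$ by $\xi_i=1\iff e_i\in B$. Its control elements are called *tokens*. We call $B$ *feasible* if

- it has exactly one token in each control block, and
- for some state $q$, every token is the node $(q,\mu(\xi))$ or an arc incident with that node.

The two ends of an arc have different checksums. So $\mu(\xi)$ and any one token determine $q$. We call $(q,\xi)$ the configuration of $B$.

In a feasible basis any bit can be flipped by one exchange that leaves the tokens and the other bits unchanged. This is clear for the partition matroid. In the uniform matroid, $B$ contains exactly $b$ of the elements $e_j,\bar e_j$. So some $\bar e_j$ is missing if $e_i\in B$, and some $\bar e_j$ is present if $e_i\notin B$.

*The labels.* We use the following nonnegative coordinates:

- a first coordinate equal to $1$, and a second coordinate equal to $c(e)$;
- two coordinates for each control block, equal to $(1,j)$ on its $j$th element and zero elsewhere;
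- $2k+1$ coordinates equal to $d_i$ on $e_i$ and zero elsewhere.

Their number $D$ depends only on $k$. The vector $p(B)$ shows whether there is exactly one token in each control block. If so, it also gives the tokens and $\mu(\xi)$. Thus feasibility is a polynomial time test on $p(B)$.

Let $M_0$ be the largest entry of a label. Let $X$ consist of the vectors in $\{0,\dots,rM_0\}^D$ that have first coordinate $r$ and fail the test. Put $Y=\{0\}\cup\{p(e)\mid e\in C\}$ and $s=k+1$.

An infeasible basis has $p(B)\in X$ and is blocked. Now consider a representation of a feasible basis $B$. If it used $X$, the first coordinate would force all other terms to vanish, giving $p(B)\in X$. So it does not use $X$, and the first coordinate also excludes the vector $0\in Y$. The second coordinate then gives $c(A)+j=c(B)\le s$. Hence $B$ is safe.

Apply Proposition 1 with the weights (2). As $D$ and $s$ are fixed and $M_0\le|F|$, the instance has polynomial size and polynomially bounded weights. Every feasible basis is a Pareto basis, and every Pareto basis meeting $C$ is feasible.

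*The first claim.* Start at a feasible basis with configuration $(q,\xi)$, where $q\ne h$. Change its tokens one by one to the arc that describes the next step of the machine. Then flip bit $i(q)$. All bases on the way are feasible, and the last one has the next configuration.

Repeat until the state is $h$, and then change every token to the node $(h,\mu(\xi))$. The resulting basis is disjoint from $C$ and therefore proper. So every Pareto basis is joined to the connected set $\mathcal B_{prop}$.

*The second claim.* Let $B$ be feasible with configuration $(q,\xi)$ and $q\ne h$. All its $k+1$ tokens lie in $C$. A neighbour $B'$ in $\mathcal{PB}_k(\mathcal M)$ shares a token with $B$. So $B'$ is non-proper and feasible, say with configuration $(q',\xi')$. The strings $\xi$ and $\xi'$ differ in at most $2k$ places.

If $\mu(\xi)=\mu(\xi')$, linear independence gives $\xi=\xi'$, and the shared token gives $q=q'$.

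Otherwise the shared token is an arc with ends $(q,\mu(\xi))$ and $(q',\mu(\xi'))$. Then $\mu(\xi')-\mu(\xi)=\pm d_i$, where $i$ and the sign are specified by the arc. This equation involves at most $2k+1$ of the vectors $d_j$. By linear independence the strings differ exactly in bit $i$, in the specified direction. So one configuration is the successor of the other.

It follows that $t$ drops by at most one along such an edge, and an infinite value stays infinite. Thus $B$ has distance at least $t(q,\xi)$ from $\mathcal B_{prop}$.

Let $B^*$ have $\xi=0$ and all tokens equal to the node $(q_0,0)$. A basis of value $f(B^*)$ is a Pareto basis, and by (2) it agrees with $B^*$ in $a$ and $c$. It is therefore feasible and has the same tokens, so its state is $q_0$. □

To resist exchanges of almost the whole basis we replace the checksum by an error-correcting code.

**Proposition 4** *Fix $\varepsilon\in(0,1)$. From a toggle machine one can construct in polynomial time a partition matroid, and also a uniform matroid, with weights in binary and all bases having different values, such that*

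1. *if $t$ is finite everywhere, $\mathcal{PB}_1(\mathcal M)$ is connected;*
2. *otherwise the instance is $\lfloor(1-\varepsilon)r\rfloor$-separated.*

**Proof:**

Encode the configurations by nonzero strings in $\{0,1\}^m$. Let $\nu$ map each non-halting configuration to its successor, and every other string to $0$. Call a string *endless* if its iterates under $\nu$ never reach $0$. Endless strings exist exactly when $t$ is infinite somewhere.

Choose a prime $\pi\ge5m/\varepsilon$ of size $O(m/\varepsilon)$. The codeword of a string $z$ has the symbols
$$\gamma_j(z)=\sum_{i=1}^m z_i\,j^{\,i-1}\in\mathbb F_\pi\qquad(j\in\mathbb F_\pi).$$
Codewords of different strings agree in fewer than $m$ positions, and the codeword of $0$ is zero.

*The blocks.* We use two strings $z^1,z^2$ and three polynomial size circuits of fan-in two. For $i=1,2$, the circuit $\Gamma_i$ has one output for each pair $j,g\in\mathbb F_\pi$, which tests whether $\gamma_j(z^i)=g$. The circuit $\Gamma_{12}$ tests whether $z^2=\nu(z^1)$ or $z^1=\nu(z^2)$.

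There is a two-element block for each bit of $z^1,z^2$ and for each gate. One further block chooses a nonempty set $\sigma\subseteq\{1,2\}$. Let $R$ be the number of these *auxiliary* blocks.

For each $j\in\mathbb F_\pi$ there are also $R$ *code* blocks, each a copy of $\mathbb F_\pi$. Thus $r=(\pi+1)R$. Let $\mathcal N$ be the partition matroid or the uniform matroid of rank $r$, and let $C$ be the set of nonzero symbols in the code blocks.

A basis is *feasible* if it takes one element from each block and satisfies these conditions.

- For $i\in\sigma$, all gates of $\Gamma_i$ have their correct values.
- If $\sigma=\{1,2\}$, all gates of $\Gamma_{12}$ are correct and its output is true.
- Each code block for position $j$ holds $\gamma_j(z^i)$ for some $i\in\sigma$.

The strings $z^i$ with $i\in\sigma$ are called *active*. If one active string of a feasible basis is endless, all are.

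Infeasibility is always witnessed by at most four elements. These are either two elements of one block, or $\sigma$ together with one of the following: a gate and its inputs, the output of $\Gamma_{12}$, or a code symbol and the outputs that test it. We forbid all these witnesses and apply Corollary 1. Again every feasible basis is a Pareto basis, and every non-proper Pareto basis is feasible.

*The first claim.* Start at a feasible basis. If $\sigma=\{1,2\}$, change the code blocks one by one to the codeword of $z^1$, and then put $\sigma=\{1\}$.

When $\sigma=\{1\}$, the blocks of $z^2$, $\Gamma_2$ and $\Gamma_{12}$ are unrestricted. Set $z^2=\nu(z^1)$ and correct these gates. Put $\sigma=\{1,2\}$, change the code blocks to the codeword of $z^2$, and put $\sigma=\{2\}$. These single exchanges preserve feasibility and apply $\nu$ to the active string. The case $\sigma=\{2\}$ is symmetric.

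If no string is endless, we eventually reach a basis whose only active string is $0$. It is disjoint from $C$ and thus proper.

*The second claim.* Let $B$ be feasible with endless active strings. Let $B'$ be a Pareto basis with $|B\setminus B'|\le(1-\varepsilon)r$. The number of code elements in $B\cap B'$ is at least
$$\varepsilon r-R\ \ge\ (5m-1)R\ \ge\ 4mR.$$

The active strings of $B$ are nonzero, so $B$ has fewer than $2mR$ zero symbols. Hence $B'$ meets $C$ and is feasible. If $B$ and $B'$ had no common active string, the at most four pairs of codewords would account for fewer than $4mR$ common code elements. So they have a common active string, and the active strings of $B'$ are endless too.

No path starting at $B$ can therefore reach a proper basis. Such a $B$ exists whenever there is an endless string, and it is the only basis with its value. □

**Proof of Theorem 3:**

Hardness follows from Lemma 2 together with Proposition 3 or Proposition 4. A $k$-separated instance has disconnected $\mathcal{PB}_k(\mathcal M)$. An instance with connected $\mathcal{PB}_1(\mathcal M)$ has connected $\mathcal{PB}_k(\mathcal M)$ and is not $k$-separated. So both decision problems are PSPACE-hard.

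Membership in $\mathcal B_{par}$ and in $\mathcal B_{prop}$ can be tested in polynomial space. By Savitch's theorem [14], so can reachability in $\mathcal{PB}_k(\mathcal M)$. Running through the bases decides both problems in polynomial space. □

The restrictions on the weights in the two settings cannot be combined unless P = PSPACE. If the weights are polynomially bounded and all values are different, dynamic programming lists every Pareto basis of a uniform or partition matroid in polynomial time.

Our last example shows that paths can be very long even when the Pareto graph is connected.

**Example 3** Fix $k$, and take the toggle machine that sets an $N$-bit counter to zero, increases it until it overflows, and then halts. Every configuration halts, and $t(q_0,\xi)\ge2^N$ for all $\xi$.

Proposition 3 gives uniform matroids of size polynomial in $N$, with connected Pareto graphs and polynomially many Pareto values. For one of these values, every basis attaining it has distance at least $2^N$ from $\mathcal B_{prop}$ in $\mathcal{PB}_k(\mathcal M)$. In the graph of all bases, any two bases are at most $r$ single exchanges apart.

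## References

[1] K.A. Andersen, K. Jörnsten, and M. Lind. On bicriterion minimal spanning trees: An approximation. *Computers & Operations Research*, 23:1171–1182, 1996.

[2] O. Bachtler, F. Fritz, and S. Ruzika. An adjacency-based algorithm for computing all extreme-supported non-dominated points of a bi-objective combinatorial optimisation problem. arXiv:2601.19615, 2026.

[3] J. Cardinal, E.D. Demaine, D. Eppstein, R.A. Hearn, and A. Winslow. Reconfiguration of satisfying assignments and subset sums: Easy to find, hard to connect. *Theoretical Computer Science*, 806:332–343, 2020.

[4] M. Ehrgott. On matroids with multiple objectives. Preprint 267, Universität Kaiserslautern, 1995. Published in *Optimization*, 38:73–84, 1996.

[5] M. Ehrgott and K. Klamroth. Connectedness of efficient solutions in multiple criteria combinatorial optimization. *European Journal of Operational Research*, 97:159–166, 1997.

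[6] P. Gopalan, P.G. Kolaitis, E. Maneva, and C.H. Papadimitriou. The connectivity of Boolean satisfiability: Computational and structural dichotomies. *SIAM Journal on Computing*, 38:2330–2355, 2009.

[7] J. Gorski, K. Klamroth, and S. Ruzika. Connectedness of efficient solutions in multiple objective combinatorial optimization. *Journal of Optimization Theory and Applications*, 150:475–497, 2011.

[8] J. Gorski, K. Klamroth, and J. Sudhoff. Biobjective optimization problems on matroids with binary costs. arXiv:2108.00709, 2021.

[9] H.W. Hamacher and G. Ruhe. On spanning tree problems with multiple objectives. *Annals of Operations Research*, 52:209–230, 1994.

[10] S. Hirahara and N. Ohsaka. Probabilistically checkable reconfiguration proofs and inapproximability of reconfiguration problems. In *Proceedings of the 56th ACM Symposium on Theory of Computing*, 2024.

[11] Karthik C.S. and P. Manurangsi. On inapproximability of reconfiguration problems: PSPACE-hardness and some tight NP-hardness results. arXiv:2312.17140, 2023.

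[12] V.F. Lev, J. Nagy, and P.P. Pach. Sum-full sets are not zero-sum-free. *Linear Algebra and its Applications*, 625:241–247, 2021.

[13] J.G. Oxley. *Matroid Theory*. Oxford University Press, 1992.

[14] W.J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4:177–192, 1970.

[15] L.J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3:1–22, 1976.
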